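\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\renewcommand{\Re}{\mathop{\rm Re}\nolimits}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Spectral sets with many holes: a Carleson condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From a compact convex region containing the numerical range of an operator $A$,
remove disks whose radii do not exceed the reciprocal of the numerical radius of
the resolvent at their centers. Crouzeix and Greenbaum proved that $m$ such disks
leave a $(2+2m)$-spectral set. We ask whether it is really the number of disks
that matters. We show that, up to an absolute factor, $m$ can be replaced by a
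Carleson constant $m_*\le m$, which may be finite for infinitely many disks.
For every finite set of distinct interior centers, and small enough radii,
$m_*$ is the exact order of the best constant valid for all such $A$.
When the doubled disks are disjoint and lie in the convex region, this best
constant is finite if and only if $m_*$ is finite. We also answer a question of
Tsikalas in the negative, for disks with three or more holes.
\end{abstract}

\paragraph{Mathematical subject classifications\,:} 47A25 ; 47A12 ; 30H10

\noindent{\bf Keywords\,:} numerical range, spectral set, Carleson measure

\section{Introduction}
Let $A$ be a bounded operator on a complex Hilbert space $H$, and let
$X\subset\C$ be a compact set containing its spectrum $\Sp(A)$. Recall that $X$
is called a $K$-spectral set for $A$ when
\[
\|f(A)\|\le K\max_{X}|f|
\]
for each rational function $f$ without poles in $X$. The inequality passes to
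uniform limits of such functions, hence, by Runge's theorem, to functions
holomorphic near $X$. The basic example is the closure of the numerical range
$W(A)=\{\langle Ax,x\rangle:\|x\|=1\}$, for which $K=2$ \cite{jin,schw}.

When $f$ has singularities in $W(A)$, they have to be cut out. Fix a bounded
convex domain $\Omega_0$ and a nonempty, finite or countable, family of open
disks $D_j=D(\xi_j,r_j)$, such that
\[
X:=\overline{\Omega_0}\setminus\bigcup_jD_j
\]
is not empty. With $w$ the numerical radius, we call $A$ {\em admissible} if
\[
W(A)\subset\overline{\Omega_0},\qquad \xi_j\notin\Sp(A)\ \text{ and }\
w\big((A-\xi_jI)^{-1}\big)\le 1/r_j\quad\text{for all }j .
\]
These conditions imply $\Sp(A)\subset X$. Let $K_*\in[1,\infty]$ be the least
$K$ for which $X$ is a $K$-spectral set for every admissible $A$. For a family
of $m$ disks, Crouzeix and Greenbaum \cite[Section 4.4]{CG2026} proved that
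\begin{equation}\label{CG}
K_*\le 2+2m .
\end{equation}
(They take $\overline{W(A)}\subset\Omega_0$; enlarge $\Omega_0$ and shrink the
disks slightly, then pass to the limit.) Their estimate has a finer form, but in
it each disk that lies inside $\Omega_0$, apart from the others, still adds at
least $1$. The earlier estimates \cite{BBC,GW2024,tsik} also grow at least
linearly with $m$. This suggests a question. {\em Must every hole be paid for?
Which families of disks, finite or not, can be removed at a bounded cost?}

Put $d(z)=\dist(z,\partial\Omega_0)$, $d_j=d(\xi_j)$ and $h_j=r_j+d_j$. We define
the {\em effective number of holes} by
\[
m_*:=\sup_{\zeta\in\partial\Omega_0,\ t>0}\ \
\sum_{j\,:\,D_j\cap D(\zeta,t)\ne\emptyset}\min\Big(1,\frac{h_j}{t}\Big).
\]
Thus $1\le m_*\le m$. In a window of size $t$ centered on $\partial\Omega_0$, a
hole counts for little if it is small and close to $\partial\Omega_0$ on the
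scale $t$. Throughout, $C$ and $c$ are positive absolute constants, which may
change from line to line. In the first theorem the disks may overlap and may
cross $\partial\Omega_0$.

\begin{theorem}\label{th1}
For every $\Omega_0$ and every family of disks, $K_*\le C\,m_*$.
\end{theorem}

\begin{theorem}\label{th2}
Let the centers $\xi_1,\dots,\xi_m$ be distinct points of $\Omega_0$. If the
radii are small enough (depending on $\Omega_0$ and on the centers), then
$K_*\ge m_*/25$.
\end{theorem}

\begin{theorem}\label{th3}
Assume that the disks $D(\xi_j,2r_j)$ are pairwise disjoint and contained in
$\Omega_0$. Then $m_*\le\exp\exp(CK_*^2)$, and $K_*$ is finite if and only if
\begin{equation}\label{m0}
m_0:=\sup_{\zeta\in\partial\Omega_0,\ t>0}\ \frac1t\sum_{|\xi_j-\zeta|<t}d_j<\infty .
\end{equation}
\end{theorem}

Condition \eqref{m0} says that $\sum d_j\delta_{\xi_j}$ is a Carleson measure;
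the radii do not appear in it. The lower bounds are obtained with matrices
for which $\overline{\Omega_0}$ is a $1$-spectral set and
$\|(A-\xi_jI)^{-1}\|\le1/r_j$, so the three theorems also hold for this smaller
class. We have not computed $C$, and \eqref{CG} remains preferable for a few
disks. The double exponential in Theorem \ref{th3} is not claimed to be sharp.

\section{Proof of Theorem \ref{th1}}

\paragraph{Classical tools.}
Let $\D$ be the unit disk and $\T$ its boundary. For $a,u\in\D$ we write
$b_a(u)=(u-a)/(1-\bar au)$, we let $\beta(a,u)=\artanh|b_a(u)|$ be the
hyperbolic distance, and we set
\[
P(a,u)=\frac{(1-|a|^2)(1-|u|^2)}{|1-\bar au|^2}=\frac1{\cosh^2\beta(a,u)} .
\]
Moving $a$ a hyperbolic distance $s$ changes $P(a,u)$ by a factor at most
$e^{2s}$. To each half-open dyadic arc $I\subset\T$, of normalized length $|I|$,
we attach the box
$T(I)=\{se^{i\theta}:e^{i\theta}\in I,\ |I|/2<1-s\le|I|\}$. These boxes partition
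$\D$ and have hyperbolic diameter at most $C$. Carleson's embedding theorem
\cite[II.3 and VI.3]{garnett} states that, for points $a_k\in\D$ and weights
$n_k\ge0$, the three quantities
\begin{equation}\label{carl}
\begin{gathered}
\sup_{\|y\|_{H^2}\le1}\sum_kn_k(1-|a_k|^2)|y(a_k)|^2,\qquad
\sup_{u\in\D}\sum_kn_kP(a_k,u),\\
\sup_{R\ {\rm dyadic}}\ \frac1{|R|}\sum_{I\subset R}|I|\sum_{a_k\in T(I)}n_k
\end{gathered}
\end{equation}
agree up to absolute factors. Summing over coordinates shows that the first one
is the same for functions $y$ with values in a Hilbert space.

Let $U$ be a bounded convex domain, $\delta(z)=\dist(z,\partial U)$,
$\psi:\D\to U$ a conformal map and $\varphi=\psi^{-1}$. The Schwarz lemma,
applied with an inscribed disk and with a supporting half-plane, gives
\begin{equation}\label{koebe}
\delta(z)\le(1-|u|^2)|\psi'(u)|\le2\delta(z),\qquad z=\psi(u).
\end{equation}
So the hyperbolic length element lies between $|dz|/(2\delta)$ and
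$|dz|/\delta$. Let $z'=\psi(u')$ and $R=|z-z'|$. At arc length $s$ along a path
leaving $z$, we have $\delta\le\delta(z)+s$. Using this on the whole of a path
from $z$ to $z'$, or from both of its ends as in \cite{GO}, we find that
$e^{2\beta(u,u')}$ is at least $1+\frac R{\delta(z)}$ and at least
$(1+\frac R{2\delta(z)})(1+\frac R{2\delta(z')})$. As $P\le4e^{-2\beta}$ and
$\delta(z)\le\delta(z')+R$, it follows that
\begin{equation}\label{GO}
|z-z'|\le\big(e^{2\beta(u,u')}-1\big)\delta(z),\qquad
P(u,u')\le\frac{32\,\delta(z)\,\delta(z')}{(\delta(z)+|z-z'|)^2}.
\end{equation}
We also use the fact that a convex curve has length at most $2\pi t$ inside a
disk of radius $t$.

\paragraph{A local estimate.}
Let $B$ be a contraction with $\Sp(B)\subset\D$, and let $D=(I-B^*B)^{1/2}$,
$D_*=(I-BB^*)^{1/2}$. For $x,y\in H$ and $u\in\D$, define $e_*,e\ge0$ by
\begin{equation}\label{defect}
\begin{aligned}
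e_*(x,u)^2&=\|x\|^2-\|b_u(B)^*x\|^2=(1-|u|^2)\,\|D_*(I-uB^*)^{-1}x\|^2,\\
e(y,u)^2&=\|y\|^2-\|b_u(B)y\|^2=(1-|u|^2)\,\|D(I-\bar uB)^{-1}y\|^2 .
\end{aligned}
\end{equation}
The series $\sum_q\|D_*B^{*q}x\|^2$ telescopes, so
$u\mapsto D_*(I-uB^*)^{-1}x$ has $H^2$ norm at most $\|x\|$. Likewise
$u\mapsto D(I-uB)^{-1}y$ has $H^2$ norm at most $\|y\|$.

For a compact set $Z\subset\D$, let $\mathcal H(Z)$ be the space of bounded
holomorphic functions on the complement of $Z$ in the Riemann sphere, with the
supremum norm. For $g\in\mathcal H(Z)$, the reflected function
$g^\sharp(u)=\overline{g(1/\bar u)}$ is holomorphic near $\overline\D$.

\begin{lemma}\label{local}
Let $Z\subset\{|b_a|\le r\}$ be compact and disjoint from $\Sp(B)$, with
$r\le1/20$. Assume that $\|g(B)\|\le L\|g\|$ for all $g\in\mathcal H(Z)$. Then,
for all such $g$ and all $x,y\in H$,
\[
\big|\big\langle\big(g(B)-g^\sharp(B)^*\big)x,y\big\rangle\big|
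\le CL\,\|g\|\max_{|b_a(u)|=1/2}e_*(x,u)\ \max_{|b_a(u)|=1/2}e(y,u).
\]
\end{lemma}

\begin{proof}
Automorphisms of $\D$ commute with the reflection. In view of the middle terms
of \eqref{defect}, we may therefore replace $B,Z,g$ by
$b_a(B),b_a(Z),g\circ b_a^{-1}$ and assume $a=0$. The left side vanishes for
constants, so we may assume $g(\infty)=0$, at the cost of doubling $\|g\|$.

For $|v|<1$, $v\notin\Sp(B)$, put $R_v=(I-vB^*)^{-1}$. Clearing the inverses
shows that
\[
(B-vI)^{-1}-B^*R_v=(B-vI)^{-1}D_*^2R_v=R_vD^2(B-vI)^{-1}.
\]
In the middle term replace $(B-vI)^{-1}$ by $R_vB^*+R_vD^2(B-vI)^{-1}$. Since
$B^*D_*=DB^*$, this gives
\begin{equation}\label{fact}
(B-vI)^{-1}-B^*R_v=R_vD\,\big[B^*+D(B-vI)^{-1}D_*\big]\,D_*R_v .
\end{equation}
Take a cycle $\gamma$ in $\{|v|<1/2\}\setminus(Z\cup\Sp(B))$ with index $1$ on
$Z$ and $0$ on $\Sp(B)$. At points $u$ of index $0$, set
\[
g_n(u)=\frac1{2\pi i}\int_\gamma\frac{v^ng(v)}{u-v}\,dv,\qquad\text{and put}\quad
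c_n=\frac1{2\pi i}\int_\gamma v^ng(v)\,dv .
\]
Then $g_0=g$, and $|c_n|\le r^{n+1}\|g\|$ by deformation of $\gamma$ to a
circle. The identity $g_n(u)=u^ng(u)-\sum_{l<n}c_lu^{n-1-l}$ extends $g_n$ to an
element of $\mathcal H(Z)$. Together with the maximum principle in $|u|>r$, it
shows that $\|g_n\|\le(n+1)r^n\|g\|$. Now integrate \eqref{fact} against
$g(v)\,dv/2\pi i$ and expand both factors $R_v$:
\[
g(B)-g^\sharp(B)^*=\sum_{p,q\ge0}B^{*p}D\,
\big[c_{p+q}B^*+D\,g_{p+q}(B)\,D_*\big]\,D_*B^{*q}.
\]
Hence the quantity to be estimated is at most
\begin{equation}\label{series}
(L+r)\,\|g\|\ \sum_{q\ge0}(q+1)r^q\|D_*B^{*q}x\|\ \sum_{p\ge0}(p+1)r^p\|DB^py\| .
\end{equation}
As $L\ge1$ (take a constant function), Cauchy's estimates on $|u|=1/2$ for the
two functions in \eqref{defect} finish the proof.
\end{proof}

\paragraph{Splitting the function.}
Let $A$ be admissible and let $f$ be rational with $|f|\le1$ on $X$. By
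compactness, $|f|<2$ on $\overline{\Omega_0}\setminus(D_1\cup\dots\cup D_m)$ for
some finite $m$. For $0<\varepsilon<\min_{j\le m}r_j$, consider
\[
\Omega=\{z:\dist(z,\Omega_0)<\varepsilon,\ |z-\xi_j|>r_j-\varepsilon\text{ for }j\le m\},
\qquad U=\{z:\dist(z,\Omega_0)<2\varepsilon\}.
\]
We fix $\varepsilon$ so small that $|f|<2$ on $\overline\Omega$. We have
$\Sp(A)\subset\Omega$, and $\partial\Omega$ is covered by the convex curves
\[
\Gamma_0=\{\dist(z,\Omega_0)=\varepsilon\},\qquad
\Gamma_j=\{|z-\xi_j|=r_j-\varepsilon\},\quad1\le j\le m .
\]
Let $\delta,\psi,\varphi$ refer to the convex domain $U$; note that
$|\delta-d|\le2\varepsilon$. By \cite{crzx},
$\|p(\varphi(A))\|\le11.08\,\sup_{\D}\|p\|$ for all matrix-valued polynomials
$p$. Paulsen's similarity theorem \cite[Chapter 9]{paulsen} then provides $S$,
with $\|S\|\,\|S^{-1}\|\le11.08$, such that $B=S\varphi(A)S^{-1}$ is a contraction.

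Choose a maximal set $\{a_k\}\subset\D$ with mutual hyperbolic distances at
least $1/100$, and a smooth partition of unity $(\chi_k)$ on $\D$, with
$\chi_k$ supported in $\Delta_k=\{|b_{a_k}|\le1/20\}$ and
$|\nabla\chi_k|\le C/(1-|a_k|)$. Let $F=f\circ\psi$ on $\varphi(\Omega)$ and
$F=0$ elsewhere in $\C$. This function has compact support in $\D$ and is
holomorphic off $\varphi(\partial\Omega)$. We apply Vitushkin's localization
\cite[Chapters II and VIII]{gamelin}: with $d\alpha$ the area measure,
\[
F_k(u)=\chi_k(u)F(u)+\frac1\pi\int_{\C}\frac{F(v)\,\bar\partial\chi_k(v)}{v-u}\,d\alpha(v).
\]
Only finitely many $F_k$ are nonzero. We have $|F_k|\le C$, $F_k(\infty)=0$,
$\bar\partial F_k=\chi_k\bar\partial F$ and $\sum F_k=F$. In particular
$F_k\in\mathcal H(Z_k)$ with $Z_k=\Delta_k\cap\varphi(\partial\Omega)$. Since $F$
vanishes outside $\D$, we have $\sum F_k^\sharp=0$, and so
\begin{equation}\label{split}
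Sf(A)S^{-1}=F(B)=\sum_k\big(F_k(B)-F_k^\sharp(B)^*\big).
\end{equation}

Let $n_k$ be the number of indices $j\in\{0,\dots,m\}$ such that $\Gamma_j$
meets $Q_k=\psi(\Delta_k)$. If $n_k=0$, then $F_k=0$ by Liouville's theorem.
Otherwise, remove from $\overline{\Omega_0}$ only those $D_j$ for which
$\Gamma_j$ meets $Q_k$. The remaining set avoids $\psi(Z_k)$, so $g\circ\varphi$
is holomorphic near it for each $g\in\mathcal H(Z_k)$. By \eqref{CG}, Lemma
\ref{local} applies to $Z_k$ with $L=Cn_k$. For unit vectors $x,y$, it gives
points $u_k,u_k'$, at hyperbolic distance $\artanh\frac12$ from $a_k$, such that
\[
|\langle F(B)x,y\rangle|\le C\Big(\sum_kn_k\,e_*(x,u_k)^2\Big)^{1/2}
\Big(\sum_kn_k\,e(y,u_k')^2\Big)^{1/2}.
\]
From \eqref{defect} and \eqref{carl}, used at the points $u_k$ and
$\overline{u_k'}$, we conclude that
\begin{equation}\label{main}
\|f(A)\|\le C\sup_{u\in\D}\sum_kn_kP(a_k,u).
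\end{equation}

\paragraph{Counting.}
Fix $u\in\D$ and put $z=\psi(u)$, $\tau=\delta(z)$, $z_k=\psi(a_k)$,
$\delta_k=\delta(z_k)$. Grouping the $z_k$ according to their distance from
$z$, we get from \eqref{GO}
\begin{equation}\label{dyadic}
\sum_kn_kP(a_k,u)\le C\sum_{l\ge0}2^{-l}\sum_{j=0}^m\frac{\sigma_j(2^l\tau)}{2^l\tau},
\qquad
\sigma_j(t):=\sum_{\substack{|z_k-z|\le t\\ Q_k\cap\Gamma_j\ne\emptyset}}\delta_k .
\end{equation}
Let $t\ge\tau$. By \eqref{GO}, $Q_k\subset D(z_k,\delta_k/9)$. By \eqref{koebe},
$|z_k-z_{k'}|\ge c\delta_k$ for $k\ne k'$, so no point belongs to more than $C$
of the disks $E_k=D(z_k,\delta_k/2)$. If $k$ occurs in $\sigma_j(t)$, then
$\delta_k\le2t$ and $E_k\subset D(z,2t)$. If moreover $j\ge1$, then
$\frac89\delta_k\le d_j+r_j+2\varepsilon\le3h_j$. For each such $k$, either
$\Gamma_j\subset E_k$, which happens for at most $C$ indices, or
$\Gamma_j\cap E_k$ has length at least $\delta_k/3$. The length of $\Gamma_j$ in
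$D(z,2t)$ is at most $4\pi t$, and at most $2\pi r_j$ when $j\ge1$. Therefore
\[
\sigma_0(t)\le Ct,\qquad \sigma_j(t)\le C\min(t,h_j)\quad(j\ge1),
\]
and, for $j\ge1$, $\sigma_j(t)=0$ unless $D_j$ meets $D(z,2t)$.

Let $\zeta$ be a point of $\partial\Omega_0$ nearest to $z$ and let
$t'=5\max(t,\varepsilon)$. Then $D(z,2t)\subset D(\zeta,t')$, and
$\min(1,h_j/t)\le5\min(1,h_j/t')$ because $h_j>\varepsilon$. Hence
$\sum_j\sigma_j(t)/t\le Cm_*$. With \eqref{dyadic} and \eqref{main}, this proves
the theorem.\qed

\medskip
\noindent{\em Remark}: The bracket in \eqref{fact} is, in substance, the inverse
of the characteristic function of Sz.-Nagy and Foia\c{s} \cite{SNF}. Separation
of singularities has been applied to finite intersections of spectral sets in
\cite{DEY}. The gain here comes from the reflected terms in \eqref{split}: they
add up to zero, yet they make the pieces almost orthogonal. Carleson conditions
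and resolvent bounds also occur together in work on similarity to normal
operators \cite{BN,KT}.

\section{Estimates of $m_*$}
From now on $U=\Omega_0$, so that $\psi$ maps $\D$ onto $\Omega_0$ and
$\delta=d$. The centers lie in $\Omega_0$, and we write $a_j=\varphi(\xi_j)$ and
\[
G=\sup_{\|y\|_{H^2}\le1}\sum_j(1-|a_j|^2)|y(a_j)|^2 .
\]
This is the norm of the Gram matrix of the normalized Szeg\H{o} kernels at the
points $a_j$, whose entries have moduli $P(a_j,a_k)^{1/2}$.

\begin{lemma}\label{equiv}
If $r_j\le d_j/2$ for all $j$, then $m_0\le m_*\le3m_0\le24\,G\le Cm_0$.
\end{lemma}

\begin{proof}
If $|\xi_j-\zeta|<t$, then $d_j/t\le\min(1,h_j/t)$, so $m_0\le m_*$. If $D_j$
meets $D(\zeta,t)$, then $d_j\le|\xi_j-\zeta|<t+d_j/2$, so $|\xi_j-\zeta|<2t$.
As $h_j\le3d_j/2$, this gives $m_*\le3m_0$.

Given $\zeta$ and $t$, let $\zeta^*$ be at distance $t$ from $\zeta$ along the
outer normal to a supporting line, and let $y=(\psi')^{1/2}/(\psi-\zeta^*)$. The
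boundary is rectifiable, so $y\in H^2$, and
\[
\|y\|_{H^2}^2=\frac1{2\pi}\int_{\partial\Omega_0}\frac{|d\sigma|}{|\sigma-\zeta^*|^2}
\le\frac1{2\pi}\int_t^\infty\frac{2}{s^3}\,2\pi s\,ds=\frac2t .
\]
By \eqref{koebe}, $(1-|a_j|^2)|y(a_j)|^2\ge d_j/(4t^2)$ when $|\xi_j-\zeta|<t$.
Thus $m_0\le8G$. Finally \eqref{GO}, with the grouping used in \eqref{dyadic},
gives $\sum_jP(a_j,u)\le Cm_0$, and $G\le Cm_0$ follows from \eqref{carl}.
\end{proof}

\section{Proof of Theorem \ref{th2}}
By Lemma \ref{equiv}, it is enough to show that
\begin{equation}\label{small}
\liminf K_*\ge G\qquad\text{as }\max_jr_j\to0 .
\end{equation}
Put $t_j(z)=r_j/(z-\xi_j)$ and fix $\kappa>1$. Let
$\Theta=q+\prod_jb_{a_j}^2$, where $q$ is the polynomial of degree less than $m$
with
\[
q(a_j)=\frac{\kappa\,r_j}{(1-|a_j|^2)\,\psi'(a_j)} .
\]
As the radii tend to $0$, so does $q$. Hence $|\Theta|\to1$ uniformly on $\T$,
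and the quotient space $H^2/\Theta H^2$ eventually has dimension $2m$. Let $B$
be multiplication by $u$ on this quotient. For $g\in H^\infty$, $g(B)$ is
multiplication by $g$, so $\|g(B)\|\le\|g\|_\infty$. Thus $\overline{\Omega_0}$ is
a $1$-spectral set for $A=\psi(B)$, and, being convex, it contains $W(A)$.

The function $v_j=t_j\circ\psi-\Theta/(\kappa b_{a_j})$ belongs to $H^\infty$,
because its two residues at $a_j$ cancel. Moreover
$(\psi-\xi_j)v_j-r_j\in\Theta H^\infty$, so $v_j(B)=r_j(A-\xi_jI)^{-1}$.
On $\T$ we have $v_j/\Theta\to-1/(\kappa b_{a_j})$ uniformly. In particular
$\|v_j\|_\infty\to1/\kappa<1$, and $A$ is admissible for small radii.

Let $y$ be a unit vector of $H^2$. Choose unimodular $\alpha_j$ with
$\alpha_jy(a_j)^2\ge0$, and set $f=\sum\alpha_jt_j$ and $v=\sum\alpha_jv_j$.
Then $f(A)=v(B)$, and $\max_X|f|\le1+o(1)$ since the centers are distinct. The
functional $g\mapsto\frac1{2\pi i}\int_\T gy\,\Theta^{-1}du$ on $H^2$ vanishes
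on $\Theta H^2$ and has norm at most $1+o(1)$. Evaluating it at $g=vy$, we obtain
\[
(1+o(1))\,\|f(A)\|\ge\Big|\frac1{2\pi i}\int_\T\frac{v\,y^2}\Theta\,du\Big|
\ \longrightarrow\ \frac1\kappa\sum_j(1-|a_j|^2)|y(a_j)|^2 .
\]
Since $y$ and $\kappa>1$ are arbitrary, \eqref{small} follows.\qed

\section{Proof of Theorem \ref{th3}}
In view of Theorem \ref{th1} and Lemma \ref{equiv}, only the bound on $m_*$ needs
a proof. The radii are now given, and our matrices must respect every disk of
the family. By hypothesis, $r_j\le d_j/2$, and $|t_j|\le1/2$ on
$\partial\Omega_0$ and on $D(\xi_i,2r_i)$ for $i\ne j$.

\paragraph{Test matrices.}
For an integer $N\ge2$, put $z_j=\xi_j+(1+1/N)r_j\in X$ and $u_j=\varphi(z_j)$.
Since $|z_j-\xi_j|\le3d_j/4$, \eqref{koebe} gives $\beta(a_j,u_j)\le\log4$. For
a finite set $J$ of indices, let $A=\diag(z_i)_{i\in J}$ and
$\Lambda=\sup_u\sum_{i\in J}P(u_i,u)$. We write $|x|$ for the Euclidean norm
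and $({\bf e}_i)$ for the canonical basis of $\C^J$.

\begin{lemma}\label{test}
Assume that $2^N\ge41\Lambda$. Let $M>0$, and let $\|\cdot\|_*$ be a Hilbertian
seminorm on $\C^J$ such that
\begin{equation}\label{star}
\|{\bf e}_i\|_*\le M,\qquad\|t_j(A)x\|_*\le\tfrac12\|x\|_*+M|x|
\end{equation}
for all $i\in J$, all $x$, and all indices $j$ of the family. Give $\C^J$ the norm
$\|x\|^2=|x|^2+\|x\|_*^2/(2M^2N)$. If $W(A)\subset\overline{\Omega_0}$ for this
norm, then
\[
K_*\ge\frac{c}{M\sqrt N}\,\max_{x\ne0}\frac{\|x\|_*}{|x|}.
\]
\end{lemma}

\begin{proof}
We have $|t_j(z_i)|^2\le(1+1/N)^{-2}\le1-1/N$ for all $i,j$. Hence
\[
\|t_j(A)x\|^2\le\Big(1-\frac1N\Big)|x|^2+\frac{\frac12\|x\|_*^2+2M^2|x|^2}{2M^2N}\le\|x\|^2,
\]
and $A$ is admissible. Fix $x\ne0$. The mean of $\|Ex\|^2$ over the diagonal
matrices $E$ with entries $\pm1$ is $\sum|x_i|^2\|{\bf e}_i\|^2\le2|x|^2$. As
$x=E(Ex)$, one of these matrices has $\|E\|\ge\|x\|_*/(2M\sqrt N\,|x|)$. It remains
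to write $E=f(A)$ with $\max_X|f|\le C$.

For this we use the functions of Jones \cite{jones}. Order $J$ so that $|u_i|$
is nondecreasing, and let
\[
S_i(u)=\sum_{k\ge i}(1-|u_k|^2)\frac{1+\bar u_ku}{1-\bar u_ku},\qquad
g_i(u)=\Big(\frac{1-|u_i|^2}{1-\bar u_iu}\Big)^2\exp\frac{S_i(u_i)-S_i(u)}{\Lambda}.
\]
With $p_k=(1-|u_k|^2)^2/|1-\bar u_ku|^2\le4$, we have
$\Re S_i(u)\ge\sum_{k\ge i}p_k$ on $\overline\D$, and $\Re S_i(u_i)\le2\Lambda$.
Therefore $g_i(u_i)=1$, $|g_i|\le4e^2$, and
\[
\sum_i|g_i|\le e^2\sum_ip_i\exp\Big(-\sum_{k\ge i}p_k/\Lambda\Big)
\le e^2\int_0^\infty e^{-s/\Lambda}ds=e^2\Lambda .
\]
Put $f_i=t_i^N\,(g_i\circ\varphi)$. It is a uniform limit of rational functions
on $X$, because $g_i\circ\varphi$ is a uniform limit of polynomials on
$\overline{\Omega_0}$. At any point of $X$, all $|t_i|$ are at most $1$ and at
most one exceeds $1/2$. Since $2^{-N}e^2\Lambda\le1/(2e)$, we get
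\[
\sum_i|f_i|\le4e^2+1\ \text{ on }X,\qquad f_i(z_i)\ge\frac1e,\qquad
\sum_{k\ne i}|f_k(z_i)|\le\frac1{2e}.
\]
By diagonal dominance, any signs can be interpolated at the points $z_i$ by a
function $f=\sum\alpha_if_i$ with $|\alpha_i|\le2e$.
\end{proof}

Condition \eqref{m0} can fail because some box $T(I)$ holds many points $a_j$,
or because too many boxes are occupied. We treat the two cases in turn.

\paragraph{A crowded box.}
We claim that, for a suitable absolute constant $C_1$ and every $n\ge2$,
\begin{equation}\label{crowd}
\text{if some box contains at least $C_1^n$ points $a_j$, then }K_*\ge c\sqrt{\log n}.
\end{equation}
Let $N$ be the least integer with $2^N\ge41n$. Take a finite set of at least
$C_1^n$ of the corresponding points $z_j$. They are distinct and, by \eqref{GO},
their diameter is at most $C\min d(z_j)$. A finite planar set of diameter
$\ell>0$ has a subset of diameter at most $\ell/10$ which holds a fixed
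proportion of its points, and it has a point at distance at least $2\ell/5$ from
this subset. Pass to such subsets $n+C$ times, to bring the diameter below
$\min d(z_j)/n$. Do so $n-1$ more times, recording the distant point at each step,
and then record one remaining point. If $C_1$ is large enough, this produces
points which we relabel $z_1,\dots,z_n$, and $s_i=|z_i-z_n|$ satisfies
\[
s_1\le d(z_n)/n,\qquad s_{i+1}\le s_i/2 .
\]
Take $J=\{1,\dots,n\}$, so that $\Lambda\le n$, and
\[
\|x\|_*^2=\sum_{k=1}^n\Big|\sum_{i\ge k}\frac{x_i}{i-k+1}\Big|^2 .
\]
Then $\|{\bf e}_i\|_*\le2$, and $\|x\|_*\ge c\,|x|\log n$ for $x=(1,\dots,1)$. Let
$\Pi_p$ set the coordinates $i\le p$ to zero. The terms $k>p$ are unaffected by
$\Pi_p$, and Hilbert's inequality controls the others:
$\|\Pi_px\|_*^2\le\|x\|_*^2+\pi^2|x|^2$.

Consider any disk $D_j$ of the family. Let $s=|\xi_j-z_n|\ge r_j$, and let $p$
be the number of indices $i$ with $s_i\ge s/4$. For $i>p$,
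\[
|t_j(z_i)-t_j(z_n)|=|t_j(z_i)|\,s_i/s\le s_i/s .
\]
For $i\le p$ we have $|t_j(z_i)|\le2s/s_i$, since either $s_i\le2s$ or
$|z_i-\xi_j|\ge s_i/2$. All these bounds add up to at most $17$, whence
\[
\|t_j(A)x\|_*\le|t_j(z_n)|\,\|\Pi_px\|_*+34\,|x| .
\]
If $j\ne n$, then $|t_j(z_n)|\le1/2$. If $j=n$, then $s_i\ge r_n/2\ge s/3$ for
$i<n$, so $\Pi_px=x_n{\bf e}_n$. In both cases \eqref{star} holds with $M=36$.
Finally $|x|^2\le\|x\|^2\le n|x|^2$, so $\|A-z_nI\|\le\sqrt n\,s_1\le d(z_n)$ and
$W(A)\subset\overline{\Omega_0}$. Lemma \ref{test} now gives \eqref{crowd}.

\paragraph{Many occupied boxes.}
The packing constant of a family of dyadic arcs is
$\sup_R|R|^{-1}\sum_{I\subset R}|I|$, where $I$ runs over the family and $R$
over all dyadic arcs. Call $I$ occupied if $T(I)$ contains some $a_j$. We claim
that, for $L\ge4$,
\begin{equation}\label{pack}
\text{if the occupied arcs have packing constant $>L$, then }K_*\ge c\sqrt{\log L}.
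\end{equation}
Among the finite families of occupied arcs with packing constant greater than
$L$, let $J$ be one with the fewest members. Its packing constant is at most
$L+1$, and its arcs lie in a dyadic arc $R_0$ with $\sum_{I\in J}|I|>L|R_0|$.
For each $I\in J$ select one point $a_j$ in $T(I)$, and write $a_I,z_I,u_I$ for
$a_j,z_j,u_j$. By \eqref{carl}, $\Lambda\le CL$ whatever $N$ is. So we can choose
$N\le C\log L$ with $2^N\ge41\Lambda$.

Below, $I$ and $I'$ range over $J$. Let $n(I)$ be the number of arcs of $J$ that
contain $I$; arcs with the same value of $n$ are disjoint. Following the
counterexample to the vector Carleson embedding in \cite{NPTV}, we put
\[
{\bf v}_I=\sum_{I'\supset I}\frac{{\bf e}_{I'}}{n(I)-n(I')+1}\in\C^J,
\qquad\text{so that }|{\bf v}_I|\le2 .
\]
For every dyadic arc $R$ and every $y\in\C^J$,
\begin{equation}\label{box}
\sum_{I\subset R}|I|\,|\langle y,{\bf v}_I\rangle|^2\le C|R|\,|y|^2 ,
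\end{equation}
the inner product being the Euclidean one. Indeed, let $p$ be the number of arcs
of $J$ strictly containing $R$, and let $y_1,\dots,y_p$ be the corresponding
coordinates of $y$, the largest arc first. These coordinates alone contribute at
most
\[
|R|\sum_{n>p}\Big|\sum_{k\le p}\frac{y_k}{n-k+1}\Big|^2\le\pi^2|R|\,|y|^2 .
\]
For $l\ge1$, the arcs $I'\subset R$ with $n(I')=p+l$ are disjoint and have
length at most $2^{1-l}|R|$. Their coordinates alone contribute at most
$\frac{\pi^2}6\sum|I'|\,|y_{I'}|^2\le2^{2-l}|R|\,|y|^2$. The other coordinates
contribute nothing, and Minkowski's inequality gives \eqref{box}. By
\eqref{carl} and $\beta(a_I,u_I)\le\log4$, it follows that
\begin{equation}\label{kernel}
\sum_IP(u_I,a)\,|\langle y,{\bf v}_I\rangle|^2\le C|y|^2\qquad\text{for all }a\in\D .
\end{equation}

Now define, with normalized measure on $\T$,
\[
V_x(u)=\sum_Ix_I\,\frac{(1-|u_I|^2)^{1/2}}{u-u_I}\,{\bf v}_I,\qquad
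\|x\|_*=\|V_x\|_{L^2(\T;\C^J)} .
\]
Then $\|{\bf e}_I\|_*=|{\bf v}_I|\le2$. Let $\Pi_-$ be the orthogonal projection
onto negative frequencies; on the functions below, it keeps the principal parts
at the poles in $\D$. For $B=\diag(u_I)$ we have $V_{Bx}=\Pi_-(uV_x)$. Hence $B$
is a contraction for the norm of Lemma \ref{test}, and von Neumann's inequality
shows that $\overline{\Omega_0}$ is a $1$-spectral set for $A=\psi(B)$. In
particular $W(A)\subset\overline{\Omega_0}$.

Consider any disk $D_j$ and write $a=a_j$. Comparing principal parts, we find
\[
V_{t_j(A)x}=\Pi_-\big((t_j\circ\psi)V_x\big)-\frac{r_j}{\psi'(a)}\,\frac{V_x(a)}{u-a}.
\]
Since $|t_j\circ\psi|\le1/2$ on $\T$, \eqref{koebe} yields
\[
\|t_j(A)x\|_*\le\tfrac12\|x\|_*+\frac{r_j}{d_j}(1-|a|^2)^{1/2}|V_x(a)| .
\]
We have $r_j/d_j\le4|b_a(u_I)|$ for every $I$. This is clear if
$|b_a(u_I)|\ge1/2$, and otherwise it follows from \eqref{GO} and
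$|z_I-\xi_j|\ge r_j$. Thus, for $|y|=1$, the Cauchy--Schwarz inequality and
\eqref{kernel} give
\[
\frac{r_j^2}{d_j^2}(1-|a|^2)\,|\langle V_x(a),y\rangle|^2
\le|x|^2\sum_I\frac{r_j^2}{d_j^2}\,\frac{P(u_I,a)}{|b_a(u_I)|^2}\,
|\langle y,{\bf v}_I\rangle|^2\le C|x|^2 .
\]
So \eqref{star} holds with an absolute constant $M$.

It remains to find a vector with large seminorm. Take $x_I=|I|^{1/2}$, and let
$Y$ be the function with components $Y_{I'}(u)=|I'|/(1-\bar a_{I'}u)$. Then
$\|Y\|_{H^2}^2\le2\sum|I'|=2|x|^2$. For $I\subset I'$,
\[
\Re Y_{I'}(a_I)\ge\frac{|I'|\,(1-|a_{I'}|)}{|1-\bar a_{I'}a_I|^2}\ge c ,
\]
and Harnack's inequality gives $\Re Y_{I'}(u_I)\ge c$. Also $1-|u_I|^2\ge c|I|$.
By Cauchy's formula,
\[
\sqrt2\,|x|\,\|x\|_*\ge\Re\frac1{2\pi i}\int_\T\sum_{I'}Y_{I'}\,(V_x)_{I'}\,du
\ge c\sum_I|I|\sum_{k=1}^{n(I)}\frac1k .
\]
The arcs with $n(I)\le L/2$ have total length at most
$L|R_0|/2\le\frac12\sum|I|$. The right side is therefore at least
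$c|x|^2\log L$, and Lemma \ref{test} gives \eqref{pack}.

\paragraph{Conclusion.}
Suppose that $K_*$ is finite. By \eqref{crowd}, no box contains more than
$\exp\exp(CK_*^2)$ points $a_j$. By \eqref{pack}, the occupied arcs have packing
constant at most $\exp(CK_*^2)$. Hence $G\le\exp\exp(CK_*^2)$ by \eqref{carl}, and
Lemma \ref{equiv} completes the proof.\qed

\medskip
\noindent{\em Remark}: If \eqref{m0} fails, under the hypothesis of Theorem
\ref{th3}, a direct sum of test matrices is a single admissible operator for
which $X$ is not a $K$-spectral set for any $K$.

\section{Examples}
\subsection{Separated centers}
Take $m$ disks with $\xi_j\in\Omega_0$ and $r_j\le d_j/2$, and suppose that the
disks $D(\xi_j,\eta d_j)$ are pairwise disjoint for some $\eta\in(0,1)$. Then
\[
K_*\le C\eta^{-2}\log(2m),
\]
to be compared with the linear bound \eqref{CG}. To see this, fix $\zeta$ and $t$
and consider the centers in $D(\zeta,t)$ with $2^{-l-1}t<d_j\le2^{-l}t$. Their
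disks $D(\xi_j,\eta d_j)$ lie in the convex set $\Omega_0\cap D(\zeta,2t)$, within
$2^{1-l}t$ of its boundary, hence in a region of area at most $8\pi2^{-l}t^2$.
So $\sum d_j\le16t/\eta^2$ for each $l\ge0$. The centers with $d_j\le t/m$ add at
most $t$ in all, and $m_0\le C\eta^{-2}\log(2m)$ follows.

For a small absolute value of $\eta$, the logarithm is needed in every
$\Omega_0$. Take for the $a_j$ the $m=2^{n+1}-2$ hyperbolically separated points
\begin{equation}\label{lattice}
(1-2^{-l})\,e^{2\pi ik/2^l},\qquad 1\le k\le2^l,\quad1\le l\le n .
\end{equation}
The choice $y=1$ shows that $G\ge n$. By \eqref{small}, $K_*\ge n/2$ for small
radii.

\subsection{Infinitely many holes}
Let $\xi_0\in\Omega_0$, $\zeta_0\in\partial\Omega_0$,
$\xi_j=\zeta_0+2^{-j}(\xi_0-\zeta_0)$ and $r_j\le d_j/2$ for $j\ge0$. Among the
centers lying in a disk $D(\zeta,t)$, $\zeta\in\partial\Omega_0$, the first has
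$d_j<t$ and the others are within $2t$ of $\zeta_0$. Hence $m_0\le5$, and $K_*$ is
bounded by an absolute constant. In contrast, if the $a_j$ are the points
\eqref{lattice} for all $l\ge1$, then $K_*=\infty$ for every choice of radii
allowed in Theorem \ref{th3}, however small.

\subsection{A disk with holes, under norm assumptions}
Let $\Omega_0=\D$, let $\psi$ be the identity, and let $D_1,\dots,D_m$ have
disjoint closures in $\D$. Let $K'$ be the best constant for matrices with
$\|A\|<1$ and $\|(A-\xi_jI)^{-1}\|<1/r_j$, and for bounded holomorphic functions
in the interior of $X$. Theorem 1 of \cite{CG2026} gives $K'\le m+1$, and equality
holds for $m=1$ \cite{tsik22}; the matrix-valued case of one hole is treated in
\cite{PT}. Tsikalas \cite[Question 2.5]{tsik} asked whether $K'\ge m+1$ for all
configurations. We show that, for fixed distinct centers,
\begin{equation}\label{explicit}
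\limsup K'\le1+2G\qquad\text{as }\max_jr_j\to0 .
\end{equation}

Let $|f|\le1$, and use Cauchy's formula to write $f=f_0+f_1+\dots+f_m$, with
$f_0$ holomorphic in $\D$, $f_j$ holomorphic outside $\overline{D_j}$, and
$|f_j(z)|\le r_j/(|z-\xi_j|-r_j)$. The terms $o(1)$ below are uniform in $f$ and
$A$. For $j\ge1$, $f_j$ is $o(1)$ near the other holes, near $\T$ and outside
$\D$. By the maximum principle, $|f_0|\le1+o(1)$ and $|f_j|\le2+o(1)$. Von
Neumann's inequality gives $\|f_0(A)\|\le1+o(1)$ and $\|f_j^\sharp(A)\|=o(1)$.
It also shows that Lemma \ref{local} applies to $B=A$, $Z=\overline{D_j}$,
$a=\xi_j$, with $L=1$ and $r=o(1)$. The constant subtracted in the proof of that
lemma is $f_j(1/\bar\xi_j)=o(1)$. Therefore \eqref{series} gives, for unit
vectors $x$ and $y$,
\[
|\langle f_j(A)x,y\rangle|\le2\,e_*(x,\xi_j)\,e(y,\xi_j)+o(1).
\]
By \eqref{defect}, $\sum_je_*(x,\xi_j)^2\le G$ and $\sum_je(y,\xi_j)^2\le G$. This
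proves \eqref{explicit}.

For $\xi_j=s\,e^{2\pi ij/m}$ we have
$G\le\sum_kP(\xi_1,\xi_k)^{1/2}$, which tends to $1$ as $s\to1$. When $m=3$, the
value $s=0.9$ already gives $G<1.25$. So for every $m$ there are configurations
with $K'<3.5$, and the answer to the question is negative for each $m\ge3$. This
argument does not decide the case $m=2$.

\section{Applications}
Sets with holes are used in \cite{CG2019,CG2026} to estimate the error in
rational approximations of $f(A){\bf b}$. If $A$ is admissible, $f$ is
holomorphic near $X$, and $R$ is rational without poles in $X$, Theorem
\ref{th1} gives
\[
\|f(A){\bf b}-R(A){\bf b}\|\le C\,m_*\,\|{\bf b}\|\max_X|f-R| .
\]
The rational Arnoldi approximation ${\bf f}_k^{RA}$, with a denominator $q_{k-1}$
that has no zero in $X$, is exact for the functions $R=p/q_{k-1}$ with
$\deg p<k$. Suppose that the compression of $A$ to the Krylov space is admissible
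too; the condition on the numerical range is inherited, but the resolvent
conditions have to be checked. Then
\[
\|f(A){\bf b}-{\bf f}_k^{RA}\|\le C\,m_*\,\|{\bf b}\|
\min_{\deg p<k}\ \max_X|f-p/q_{k-1}| .
\]

Consider for instance $f(z)=1/(1-e^z)$, which arises in computing periodic
solutions of $y'=Ay+g$. Suppose that $W(A)\subset\overline{\Omega_0}$ and
$\Omega_0\subset\{\Re z<\omega\}$, with $\omega\ge0$. Around each pole
$\xi_j=2\pi ij$ in $\overline{\Omega_0}$, assumed not to lie in $\Sp(A)$, remove the
disk of radius $\min\big(\pi,1/w((A-\xi_jI)^{-1})\big)$. The number of holes, and
with it the bound \eqref{CG}, may grow in proportion to $\|A\|$. However,
$h_j\le\omega+\pi$, and at most $2+t/\pi$ holes meet a disk of radius $t$. Thus
$m_*\le3+\omega/\pi$, and the constant in the two estimates above is at most
$C(1+\omega)$, whatever the norm of $A$.

\medskip
\noindent{\bf AI Disclosure Statement.} This note, including its proofs, was
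produced by an AI system.

\begin{thebibliography}{99}

\bibitem{BBC} {\sc C.~Badea, B.~Beckermann and M.~Crouzeix},
{\em Intersections of several disks of the Riemann sphere as $K$-spectral sets},
Commun. Pure Appl. Anal., 8 (2009), pp.~37--54.

\bibitem{BN} {\sc N.-E.~Benamara and N.~Nikolski},
{\em Resolvent tests for similarity to a normal operator},
Proc. London Math. Soc., 78 (1999), pp.~585--626.

\bibitem{crzx} {\sc M.~Crouzeix},
{\em Numerical range and functional calculus in Hilbert space},
J. Funct. Anal., 244 (2007), pp.~668--690.

\bibitem{CG2019} {\sc M.~Crouzeix and A.~Greenbaum},
{\em Spectral sets: numerical range and beyond},
SIAM J. Matrix Anal. Appl., 40 (2019), pp.~1087--1101.

\bibitem{CG2026} {\sc M.~Crouzeix and A.~Greenbaum},
{\em Update to: Spectral sets: numerical range and beyond},
arXiv:2609.22460, 2026.

\bibitem{DEY} {\sc M.A.~Dritschel, D.~Est\'evez and D.~Yakubovich},
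{\em Tests for complete $K$-spectral sets},
J. Funct. Anal., 273 (2017), pp.~984--1019.

\bibitem{gamelin} {\sc T.W.~Gamelin}, {\em Uniform Algebras}, Prentice-Hall, 1969.

\bibitem{garnett} {\sc J.B.~Garnett}, {\em Bounded Analytic Functions},
Academic Press, 1981.

\bibitem{GO} {\sc F.W.~Gehring and B.G.~Osgood},
{\em Uniform domains and the quasi-hyperbolic metric},
J. Analyse Math., 36 (1979), pp.~50--74.

\bibitem{GW2024} {\sc A.~Greenbaum and N.~Wellen},
{\em Comparison of $K$-spectral set bounds on norms of functions of a matrix or
operator}, Linear Algebra Appl., 694 (2024), pp.~52--77.

\bibitem{jin} {\sc S.~Jin}, {\em The numerical range is a 2-spectral set},
Preprints.org, manuscript 202607.1919, 2026.

\bibitem{jones} {\sc P.W.~Jones},
{\em $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane},
Acta Math., 150 (1983), pp.~137--152.

\bibitem{KT} {\sc S.~Kupin and S.~Treil},
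{\em Linear resolvent growth of a weak contraction does not imply its similarity
to a normal operator}, Illinois J. Math., 45 (2001), pp.~229--242.

\bibitem{schw} {\sc E.~Lorist and F.~Schwenninger},
{\em A solution to Crouzeix's conjecture}, arXiv:2608.03841, 2026.

\bibitem{NPTV} {\sc F.~Nazarov, G.~Pisier, S.~Treil and A.~Volberg},
{\em Sharp estimates in vector Carleson imbedding theorem and for vector
paraproducts}, J. Reine Angew. Math., 542 (2002), pp.~147--171.

\bibitem{paulsen} {\sc V.~Paulsen},
{\em Completely Bounded Maps and Operator Algebras},
Cambridge University Press, 2002.

\bibitem{PT} {\sc M.~Putinar and G.~Tsikalas},
{\em A general framework for universal bounds on the analytic functional
calculus}, arXiv:2611.01503, 2026.

\bibitem{SNF} {\sc B.~Sz.-Nagy and C.~Foia\c{s}},
{\em Harmonic Analysis of Operators on Hilbert Space}, North-Holland, 1970.

\bibitem{tsik22} {\sc G.~Tsikalas},
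{\em A note on a spectral constant associated with an annulus},
Oper. Matrices, 16 (2022), pp.~95--99.

\bibitem{tsik} {\sc G.~Tsikalas},
{\em Spectral estimates over multiply connected domains},
arXiv:2607.10107, 2026.

\end{thebibliography}
\end{document}
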